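# Bounds on the Support Size of Separately Approximated Tasks in Terms of the Number of Paths in a Plan

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that a plan meets a deadline is often estimated after replacing task durations by random variables with small supports. We ask how small these supports can be when each of $N$ independent tasks is replaced deterministically, using only its own distribution, and the plan is then evaluated exactly. Constants are left unchanged, and the approximations need not be one-sided. Let $\kappa$ be the largest number of parallel nodes of the task tree that are executed one after another. For additive error $\varepsilon<1/40$ at all deadlines, we prove that every tree requires support size at least $\sqrt\kappa/(40\varepsilon)$, and that $O((\kappa+1)^2\varepsilon^{-2}\log^3(N/\varepsilon))$ suffices. Hence, for fixed $\varepsilon$, polylogarithmic support is achievable exactly when the number of paths in the plan is at most quasi-polynomial. The worst case over all trees is $\Theta(\sqrt N/\varepsilon)$. In comparison, approximations that are optimal in the Kolmogorov distance need $\Theta(N/\varepsilon)$ points on every tree. Our upper bound extends to systems of linear inequalities with nonnegative coefficients and needs no moment assumptions.

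## 1 Introduction

A plan with uncertain task durations is commonly judged by its probability of finishing on time. The tables needed to compute this probability can be very large, so algorithms replace random variables by approximations with at most $m$ values. The choice of $m$ determines both the cost and the accuracy of the computation.

Cohen, Grinshpoun, and Weiss (2018) solved the problem of making one such replacement. Their OptApprox algorithm minimizes the Kolmogorov distance $d_K(X,X')=\sup_t|F_X(t)-F_{X'}(t)|$ subject to $F_{X'}\ge F_X$, and the minimum is at most $1/m$. Later work gave faster algorithms and treated the two-sided problem (Cohen and Weiss 2019; Cohen, Grinshpoun, and Weiss 2024). For a whole plan, the guarantee is the sum of the individual errors (Cohen, Shimony, and Weiss 2015). A plan with $N$ tasks therefore calls for $m=N/\varepsilon$ to ensure error $\varepsilon$.

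This paper asks how far that requirement can be lowered by *any* deterministic rule that treats tasks separately. Write $m^*(\tau,\varepsilon)$ for the least sufficient support size for a task tree $\tau$ (Definition 3). For $0<\varepsilon<1/40$ we prove

$$
\frac{\sqrt\kappa}{40\,\varepsilon}\ \le\ m^*(\tau,\varepsilon)\ \le\ \min\left\{\left\lceil\frac{\pi\sqrt N}{\varepsilon}\right\rceil,\ O\!\left(\frac{(\kappa+1)^2\log^3(N/\varepsilon)}{\varepsilon^2}\right)\right\}. \tag{1}
$$

The parameter $\kappa$ satisfies $2^\kappa\le P\le N^\kappa$, where $P$ is the number of paths of the plan. The bounds agree up to a constant when $\kappa=\Omega(N)$. For other trees they are polynomially related, up to logarithmic factors.

The lower bound exhibits two instances that have different deadline probabilities but receive the same estimate. The second upper bound follows from a more general result: $O(\varepsilon^{-2}\log^2(P/\varepsilon)\log(N/\varepsilon))$ values per variable preserve, within $\varepsilon$, the probability that $N$ independent variables satisfy any $P$ inequalities $AX\le b$ with $A$ nonnegative. The distribution-free discretizations that we know in the literature use supports that grow polynomially with $N$.

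Section 2 introduces task trees and the parameter $\kappa$. Section 3 states the problem, proves the lower bound, and presents and analyzes the algorithm. Section 4 compares it with other operators and derives (1). Section 5 discusses related work and the remaining gaps.

## 2 A Motivating Example: Task Trees with Synchronization

A *task tree* has $N$ leaves, called primitive tasks. Each internal node has at least two children. A *sequence* node adds the durations of its children, and a *parallel* node takes their maximum. The duration of the root is the *makespan*. Leaf durations are independent, nonnegative, and finitely supported.

A *path* is a set of leaves defined recursively. A leaf has itself as its only path. A path of a sequence node is a union of one path from each child, and a path of a parallel node is a path of one child. The makespan is the largest total duration of a path. Meeting a deadline thus means satisfying $P$ linear inequalities, one per path.

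**Definition 1.** The *join number* $\kappa$ of a leaf is $0$. For a sequence node it is the sum of the join numbers of the children. For a parallel node it is the maximum of $1$ and the join numbers of the children. The join number of a tree is that of its root.

**Example 1.** Two robots perform $n$ tasks each. If they meet only at the end, the plan is a parallel node over two sequences, with $\kappa=1$ and $P=2$. If they wait for each other after every task, the plan is a sequence of $n$ parallel pairs, with $\kappa=n$ and $P=2^n$. For fixed small $\varepsilon$, (1) shows that $O(\log^3 n)$ values per task suffice in the first plan, whereas the second requires $\Theta(\sqrt n)$.

**Lemma 1.** *Every task tree satisfies $2^\kappa\le P\le N^\kappa$. It also has $\kappa$ disjoint pairs of leaves $(a_i,b_i)$ such that, when all other leaves have duration zero, the makespan is $\sum_{i=1}^\kappa\max(X_{a_i},X_{b_i})$.*

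*Proof.* We use induction, and the claims are immediate for a leaf. At a sequence node, path counts multiply and join numbers add. Both inequalities are preserved, and we take the pairs of all the children.

At a parallel node with children $c$, we have $\kappa\ge1$, so $P=\sum_cP_c\le\sum_cN_c^{\kappa}\le N^\kappa$. Also $P\ge\max(2,\max_cP_c)\ge2^\kappa$. If some child has a positive join number, take the pairs of a child with the largest one. Otherwise form one pair from leaves under two different children. □

## 3 The Support Size Required by a Plan

### Problem Statement

**Definition 2.** An *$m$-scheme* for a task tree $\tau$ assigns a deterministic map to each leaf. The map takes a duration distribution to a duration distribution with at most $m$ support points, and takes every constant to itself.

The maps may depend on the tree, differ between leaves, use unlimited computation, and introduce new values. They do not see the deadline or the distributions of other leaves.

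**Definition 3.** The *error of a scheme on an instance*, that is, on an assignment of distributions to the leaves, is the Kolmogorov distance between the exact makespans before and after the replacement. We let $m^*(\tau,\varepsilon)$ be the least $m$ for which some $m$-scheme has error at most $\varepsilon$ on every instance.

### The Lower Bound

We first record how well a threshold distinguishes two binomial distributions.

**Lemma 2.** *For $n\ge1$ and $0\le p<q\le1$, some $t\in\{1,\dots,n\}$ satisfies*

$$
\Pr(\mathrm{Bin}(n,q)\ge t)-\Pr(\mathrm{Bin}(n,p)\ge t)\ \ge\ \tfrac3{20}\min\{1,\sqrt n\,(q-p)\}.
$$

*Proof.* By monotonicity in $q$, we may assume $q-p\le1/\sqrt n$. Let $I$ consist of the $t\in\{1,\dots,n\}$ with $|t-1-(n-1)p|\le2\sqrt n$, so that $|I|\le5\sqrt n$. For $s\in[p,q]$, the variable $\mathrm{Bin}(n-1,s)$ has variance at most $n/4$ and mean within $\sqrt n$ of $(n-1)p$. Chebyshev's inequality gives

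$$
\frac{d}{ds}\sum_{t\in I}\Pr(\mathrm{Bin}(n,s)\ge t)=n\sum_{t\in I}\Pr(\mathrm{Bin}(n-1,s)=t-1)\ge\frac{3n}4 .
$$

Integrate over $[p,q]$ and average over $t\in I$. □

**Theorem 3.** *Every $m$-scheme for a tree with join number $\kappa$ has error at least $\frac1{40}\min\{1,\sqrt\kappa/m\}$ on some instance.*

*Proof.* Assume $\kappa\ge1$ and take the pairs $(a_i,b_i)$ of Lemma 1. Put $D=4\kappa$ and $y_j=D^{-4j}$ for $j=1,\dots,2m$. Let $X$ be uniform on the values $1-y_j$, and let $X_i'$ be its image under the map at $a_i$. The $2m$ sets

$$
I_j=\{x:\ y_jD^{-2}\le|1-x|<y_jD^2\}
$$

are disjoint, so the support of each $X_i'$ misses at least half of them. Hence some $I_j$ is missed by $n\ge\kappa/2$ of these variables. Number them $1,\dots,n$ and write $y=y_j$.

We define one instance for each $c\in\{y/D,\ yD\}$. For $i\le n$, leaf $a_i$ gets an independent copy $X_i$ of $X$, and leaf $b_i$ gets the constant $1-c$. All other leaves get zero. For $t\in\{1,\dots,n\}$, the deadline $n-c(t-\frac12)$ is met exactly when

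$$
\sum_{i=1}^n\min\left\{\frac{1-X_i}{c},\,1\right\}\ \ge\ t-\frac12 . \tag{2}
$$

*The true probabilities.* When $c=y/D$, a term of (2) equals $1$ if $1-X_i\ge y$. When $c=yD$, it equals $1$ if $1-X_i>y$. Every other term lies in $[0,1/D]$, and together these contribute at most $1/4$. The two probabilities are therefore $\Pr(\mathrm{Bin}(n,\frac j{2m})\ge t)$ and $\Pr(\mathrm{Bin}(n,\frac{j-1}{2m})\ge t)$.

*The estimates.* Substitute $X_i'$ for $X_i$ in (2). Since $X_i'\notin I_j$, each index falls into one of three cases, whose conclusions hold for both values of $c$:

1. If $1-X_i'\ge yD^2$, the term equals $1$.
2. If $|1-X_i'|<yD^{-2}$, the term has absolute value at most $1/D$.
3. If $1-X_i'\le-yD^2$, the term is at most $-D$.

If case 3 occurs, the sum is negative and (2) fails. Otherwise (2) holds exactly when case 1 occurs at least $t$ times. The two instances thus receive the same estimate.

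Choose $t$ by Lemma 2. On one of the instances the error is at least

$$
\frac3{40}\min\left\{1,\frac{\sqrt{\kappa/2}}{2m}\right\}\ge\frac1{40}\min\left\{1,\frac{\sqrt\kappa}m\right\}. \qquad\square
$$

These instances use exponentially spaced values. A polynomial lower bound persists for small integer durations.

**Theorem 4.** *If an $m$-scheme has error at most $1/8$ on all instances with durations in $\{0,1,\dots,4m+1\}$, then $m\ge\kappa^{1/4}/10$.*

*Proof.* Assume $\kappa\ge1$ and let $X$ be uniform on $\{2,4,\dots,4m\}$. As above, some open interval $(2j-1,2j+1)$ with $1\le j\le2m$ is missed by $n\ge\kappa/2$ of the images $X_i'$. Give the partners of these leaves the constant $c\in\{2j-1,2j,2j+1\}$, and give zero to all remaining leaves. The true and approximate makespans are $S_c=\sum_i\max(X_i,c)$ and $S_c'=\sum_i\max(X_i',c)$. Using the same $X_i'$ for all three values of $c$, we have

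$$
S'_{2j-1}-2S'_{2j}+S'_{2j+1}=0,\qquad E[S_{2j-1}-2S_{2j}+S_{2j+1}]=\frac n{2m}.
$$

Since $\operatorname{Var}S_c\le4m^2n$, we have $|S_c-ES_c|\le8m\sqrt n$ with probability at least $15/16$. The error bound then gives $|S_c'-ES_c|\le8m\sqrt n$ with probability at least $11/16$. With positive probability this holds for all three values of $c$. Hence $n/(2m)\le32m\sqrt n$, and $m\ge n^{1/4}/8\ge\kappa^{1/4}/10$. □

### The BracketMean Algorithm

Fix $0<h\le1/4$. The function

$$
G(v)=v-hv(1-v)
$$

is an increasing bijection of $[0,1]$. Let $\psi=G^{-1}$, and define $q_j$ for all integers $j$ by $q_0=1/2$ and $q_{j+1}=\psi(q_j)$.

**Definition 4.** The *brackets* are the intervals $B_j=(q_{j-1},q_j]$. The *bracket average* of a function on $(0,1)$ replaces it on each bracket by its mean there.

The map $\psi$ takes $B_j$ onto $B_{j+1}$, and $|B_j|=hq_j(1-q_j)$. Consequently,

$$
|B_j|\le h(1-q_j)\quad(j\ge1),\qquad |B_j|\le2hq_{j-1}\quad(j\le0). \tag{3}
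$$

For $j\le0$ we have $q_{j-1}\le(1-h/2)q_j$, and for $j\ge1$ we have $1-q_j\le(1-q_{j-1})/(1+h/2)$. Thus the brackets partition $(0,1)$, and for every positive integer $J$,

$$
q_{-J}+(1-q_J)\le e^{-hJ/3}. \tag{4}
$$

**Algorithm 1: BracketMean$(X,h,J)$**

1. Let $Q(u)=\min\{t:F_X(t)\ge u\}$.
2. Cut $(0,1)$ into $2J+2$ intervals at $q_{-J},\dots,q_J$.
3. For each interval $B$, place mass $|B|$ at $\frac1{|B|}\int_BQ(u)\,du$.
4. Return the resulting random variable.

The analysis rests on two ways of producing the same distribution. Let $U_i,U_i^*$, for $i\le N$, be independent and uniform on $(0,1)$. Independently for each $i$, let $W_i=U_i^*$ with probability $h$, and let $W_i=U_i$ otherwise. Put $V_i=\max(U_i,W_i)$. The CDF of $V_i$ is $(1-h)v+hv^2=G(v)$. Applying $\psi$ coordinatewise, we get

$$
V\ \overset{d}{=}\ \psi(U). \tag{5}
$$

The passage from $U$ to $\psi(U)$ raises every coordinate by one bracket, which outweighs all rounding. The passage from $U$ to $V$ changes only a small fraction of the coordinates. Such changes are controlled by the following published result.

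**Fact (Kane 2014).** *There is an absolute constant $C_0$ with the following property. Let $f$ be the indicator of an intersection of $P$ halfspaces, and let $\sigma$ be uniform on $\{-1,1\}^N$. Obtain $\sigma'$ by flipping each coordinate independently with probability $\eta\le1/2$. Then $\Pr(f(\sigma)\ne f(\sigma'))\le C_0\sqrt{\eta\ln(P+1)}$.*

Call a function *additive* if it is a sum of functions of single coordinates. A *sparse move* marks each coordinate of a vector independently with probability $h$, and then applies a Markov kernel separately to each marked coordinate, all with fresh randomness. Throughout, $p_0=1/800$.

**Lemma 5.** *Let $L=\ln((P+1)/h)$ and suppose $hL\le p_0^2/2$. Let the pairs $(U_i,Z_i)$ be independent across $i$, and obtain $\tilde U$ from $Z$ by a sparse move. Assume that each $(U_i,\tilde U_i)$ is exchangeable and that $\Pr(\tilde U_i\ne U_i\mid U_i)\le2h$. Let $s_1,\dots,s_P$ be additive functions and $t_1,\dots,t_P$ real numbers such that*

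$$
\Pr\big(s_k(\tilde U)-s_k(Z)\ge t_k\big)\ge p_0\quad\text{for all }k.
$$

*Then, for an absolute constant $C_1$ and every $b\in\mathbb R^P$,*

$$
\Pr\big(\exists k:\ s_k(Z)>b_k-t_k\big)\le\Pr\big(\exists k:\ s_k(U)>b_k\big)+C_1\sqrt{hL}.
$$

*Proof.* Let $\mathcal A=\{u:s_k(u)\le b_k\text{ for all }k\}$.

*Step 1: leaving $\mathcal A$ is unlikely.* The transition kernel from $U_i$ to $\tilde U_i$ can be written as $(1-2h)\mathrm{Id}+2hM_i$ for a Markov kernel $M_i$. By exchangeability, $M_i$ is reversible for the law of $U_i$. Draw $u_i^+$ from that law and $u_i^-$ from $M_i(u_i^+,\cdot)$. With $\sigma,\sigma'$ as in the Fact and $\eta=2h$, the pairs $(u_i^{\sigma_i},u_i^{\sigma_i'})$ have the law of the pairs $(U_i,\tilde U_i)$. Given all the $u_i^\pm$, each $s_k$ is affine in $\sigma$. Hence

$$
\Pr(U\in\mathcal A,\ \tilde U\notin\mathcal A)\le C_0\sqrt{2hL}. \tag{6}
$$

*Step 2: conditioning hardly affects a sparse move.* Write $\omega_i=(U_i,Z_i)$, and let $\mu=\prod_i\mu_i$ be the law of $\omega$. Let $\mathcal E$ be an event determined by $\omega$ with $\Pr(\mathcal E)\ge e^{-L}$, and let $\nu$ be the law of $\omega$ given $\mathcal E$. The relative entropy $\mathrm{KL}(\nu\|\mu)$ is at most $L$. By the chain rule it equals $\sum_i\ell_i$, where

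$$
\ell_i=E_\nu\,\mathrm{KL}\big(\nu(\omega_i\in\cdot\mid\omega_1,\dots,\omega_{i-1})\,\|\,\mu_i\big).
$$

For any set $S$ of coordinates, the chain rule and convexity give $\mathrm{KL}(\nu_S\|\mu_S)\le\sum_{i\in S}\ell_i$. When $S$ is the random set of marked coordinates, the expectation of this bound is at most $hL$.

By Pinsker's inequality, conditioning on $\mathcal E$ changes the law of $(S,\omega_S)$ by at most $\sqrt{hL/2}\le p_0/2$ in total variation. The difference $s_k(\tilde U)-s_k(Z)$ depends only on $(S,\omega_S)$ and fresh randomness. Therefore

$$
\Pr\big(s_k(\tilde U)-s_k(Z)\ge t_k\mid\mathcal E\big)\ge p_0/2. \tag{7}
$$

*Step 3: summing over the inequalities.* Let $\mathcal E_k$ be the event that $U\in\mathcal A$ and $k$ is the least index with $s_k(Z)>b_k-t_k$. These events are disjoint, and it suffices to bound their total probability. Those of probability below $e^{-L}$ contribute at most $Pe^{-L}\le h$. For each of the others, (7) gives $\Pr(\tilde U\notin\mathcal A\mid\mathcal E_k)\ge p_0/2$. By (6),

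$$
\sum_k\Pr(\mathcal E_k)\le h+\frac{2C_0}{p_0}\sqrt{2hL}\le C_1\sqrt{hL}. \qquad\square
$$

The next lemma concerns a single inequality. Call two bounded nondecreasing functions $x,y$ on $(0,1)$ *matched* if one is the bracket average of the other, and both are nonpositive on $(0,1/2]$ and nonnegative on $(1/2,1)$. Every value that either takes on a bracket is at most every value that either takes on a later bracket. Hence

$$
y(G(u))\le x(u)\le y(\psi(u)). \tag{8}
$$

**Lemma 6.** *Let $x_i,y_i$ be matched for each $i$, and put $\hat s(u)=\sum_ix_i(u_i)$ and $s(u)=\sum_iy_i(u_i)$. There are numbers $d$ and $r\ge0$ such that:*

- (a) $\Pr\big(s(V)-s(U)\le d+r\big)\ge1/2$;
- (b) $\Pr\big(s(\psi(U))-\hat s(U)<d-2r\sqrt L\big)\le e^{-L}$ *for every* $L\ge1$;
- (c) $\Pr\big(s(W)-s(U)\ge r/12\big)\ge p_0$.

*Proof.* Suppose first that $h\sum_i\Pr(y_i(U_i)\ne0)\le1/8$, and take $d=r=0$. Then $\Pr(s(V)\ne s(U))\le1/4$, which gives (a). Part (b) follows from (8), and (c) from the symmetry of $s(W)-s(U)$.

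Otherwise, by continuity, some $r>0$ satisfies

$$
h\sum_iE\min\{1,y_i(U_i)^2/r^2\}=1/8 .
$$

Rescale so that $r=1$, and let a bar denote clipping of values to $[-1,1]$. Set

$$
v_i=E\,\bar y_i(U_i)^2,\qquad d=\sum_iE[\bar y_i(V_i)-\bar y_i(U_i)].
$$

Then $h\sum_iv_i=1/8$ and $\Pr(|y_i(U_i)|>1)\le v_i$. Since $\bar y_i$ is nondecreasing,

$$
E\big(\bar y_i(V_i)-\bar y_i(U_i)\big)^2=h\,E\big(\bar y_i(U_i^*)-\bar y_i(U_i)\big)_+^2=h\operatorname{Var}\bar y_i(U_i)\le hv_i. \tag{9}
$$

**(a)** By (9) and Chebyshev's inequality, $\sum_i(\bar y_i(V_i)-\bar y_i(U_i))$ exceeds $d+1$ with probability at most $1/8$. This sum differs from $s(V)-s(U)$ only if some resampled coordinate has $|y_i|>1$ at $U_i$ or at $U_i^*$. That event has probability at most $2h\sum_iv_i=1/4$.

**(b)** Let $\gamma_i=\bar y_i(\psi(U_i))-\bar x_i(U_i)$. Clipping is nondecreasing and does not increase distances, so (8) gives

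$$
0\le\gamma_i\le y_i(\psi(U_i))-x_i(U_i).
$$

It suffices to bound the lower tail of $\sum_i\gamma_i$.

We begin with the mean. Let $z$ be the unaveraged one of $x_i,y_i$. On a bracket $B_j$ with $j\ge1$, the integrals of $\bar x_i$ and $\bar y_i$ agree unless $z$ takes values both below and above $1$ there. At most one bracket is of this kind. On it $|\bar x_i-\bar y_i|\le1$, and to its right $y_i>1$. By (3), its length is at most $h\Pr(y_i(U_i)>1)$. In the same way, the brackets with $j\le0$ contribute a discrepancy of at most $2h\Pr(y_i(U_i)<-1)$. Thus $|E\bar x_i(U_i)-E\bar y_i(U_i)|\le2hv_i$, and (5) yields

$$
\sum_iE\gamma_i\ge d-1/4 .
$$

For the second moment, put $\beta_i(u)=\bar y_i(\psi(u))-\bar y_i(u)$. Among all couplings of two distributions on the line, the monotone one minimizes the mean squared difference. So (5) and (9) imply $E\beta_i(U_i)^2\le hv_i$. By (8), $\gamma_i\le\beta_i(U_i)+\beta_i(G(U_i))$. The density of $G(U_i)$ is at most $1/(1-h)\le2$. Hence $E\gamma_i^2\le6hv_i$ and $\sum_iE\gamma_i^2\le3/4$.

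The $\gamma_i$ are independent and nonnegative. The bound $e^{-w}\le1-w+w^2/2$ for $w\ge0$ gives the standard estimate (Maurer 2003)

$$
\Pr\Big(\sum_i\gamma_i\le\sum_iE\gamma_i-t\Big)\le\exp\Big(-\frac{t^2}{2\cdot 3/4}\Big)\qquad(t>0).
$$

Taking $t=2\sqrt L-1/4\ge\frac74\sqrt L$ proves (b).

**(c)** The variables $\delta_i=y_i(W_i)-y_i(U_i)$ are independent and symmetric. If coordinate $i$ is resampled to the other side of $1/2$, then $|\delta_i|\ge|y_i(U_i)|$. Given $U_i$, this happens with probability $h/2$. Thus $H=\sum_i\min\{\delta_i^2,1\}$ satisfies $EH\ge1/16$ and $EH^2\le(EH)^2+EH$. The Paley–Zygmund inequality gives $\Pr(H\ge1/32)\ge1/68$.

Condition on the absolute values $|\delta_i|$ and write $\rho^2=\sum_i\delta_i^2$. The signs are independent and uniform, so $\sum_i\delta_i$ has second moment $\rho^2$ and fourth moment at most $3\rho^4$. By Paley–Zygmund and symmetry, it is at least $\rho/2$ with probability at least $3/32$. When $H\ge1/32$ we have $\rho/2\ge1/12$. Finally, $\frac1{68}\cdot\frac3{32}>p_0$. □

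We can now bound the error of the algorithm.

**Theorem 7.** *Let $X_1,\dots,X_N$ be independent and finitely supported, and let $X_i'=\mathrm{BracketMean}(X_i,h,J)$ be independent. For every $P\times N$ matrix $A$ with nonnegative entries and every $b\in\mathbb R^P$,*

$$
\big|\Pr(AX\le b)-\Pr(AX'\le b)\big|\le C\sqrt h\,\ln\frac{P+1}h+Ne^{-hJ/3},
$$

*where $C$ is an absolute constant. The bound also holds if only some of the variables are replaced.*

*Proof.* The last claim follows by conditioning on the unreplaced variables and absorbing them into $b$.

Write $X_i=Q_i(U_i)$, where $Q_i$ is the quantile function. After translating the variables and adjusting $b$, assume $Q_i(1/2)=0$. Let $Q_i^\circ$ be the bracket average of $Q_i$. We may couple $X_i'$ to equal $Q_i^\circ(U_i)$ whenever $U_i\in(q_{-J},q_J]$. By (4), replacing every $X_i'$ with $Q_i^\circ(U_i)$ costs at most $Ne^{-hJ/3}$.

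Put $L=\ln((P+1)/h)$. We may assume $hL\le p_0^2/2$, since otherwise the bound is trivial for large $C$. Let $(f_i,g_i)$ be $(Q_i,Q_i^\circ)$ for all $i$, or $(Q_i^\circ,Q_i)$ for all $i$. For each row $k$, the functions $A_{ki}f_i$ and $A_{ki}g_i$ are matched. Lemma 6 gives numbers $d_k,r_k$ for

$$
\hat s_k(u)=\sum_iA_{ki}f_i(u_i),\qquad s_k(u)=\sum_iA_{ki}g_i(u_i).
$$

Let $r=(r_1,\dots,r_P)$ and $\alpha=C_1\sqrt{hL}$. For $w\in\mathbb R^P$, define $\Phi(w)=\Pr(\exists k:s_k(U)>w_k)$. We apply Lemma 5 twice.

First take $Z=U$, $\tilde U=W$, and $t_k=r_k/12$. By Lemma 6(c),

$$
\Phi(w-r/12)\le\Phi(w)+\alpha\quad\text{for every }w. \tag{10}
$$

Next take $Z=V$, and draw each $\tilde U_i$ afresh from the conditional law of $U_i$ given $V_i$. Since

$$
\Pr(\tilde U_i\ne V_i\mid V_i=v)=\frac{hv}{1-h+2hv}\le h,
$$

this can be realized as a sparse move. The variables $U_i$ and $\tilde U_i$ are independent and identically distributed given $V_i$, so they are exchangeable. Given $U_i$, they differ with probability at most $2h$. Also, $(\tilde U,V)$ has the law of $(U,V)$. Lemma 6(a) therefore allows $t_k=-d_k-r_k$, and

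$$
\Pr\big(\exists k:\ s_k(V)>w_k+d_k+r_k\big)\le\Phi(w)+\alpha\quad\text{for every }w. \tag{11}
$$

Now use Lemma 6(b) with (5), then (11), and then (10) repeatedly:

$$
\begin{aligned}
\Pr\big(\exists k:\hat s_k(U)>b_k\big)
&\le Pe^{-L}+\Pr\big(\exists k:\ s_k(V)>b_k+d_k-2r_k\sqrt L\big)\\
&\le h+\alpha+\Phi\big(b-(2\sqrt L+1)r\big)\\
&\le\Phi(b)+h+\big(1+\lceil24\sqrt L+12\rceil\big)\alpha\\
&\le\Phi(b)+CL\sqrt h .
\end{aligned}
$$

The two choices of $(f_i,g_i)$ give the two directions of the claimed inequality. □

It remains to choose the parameters and count operations.

**Theorem 8.** *For $0<\varepsilon\le1/2$, one can choose $h$ and $J$, depending only on $N,P,\varepsilon$, so that the bound in Theorem 7 is at most $\varepsilon$ and the support size is at most*

$$
m=O\big(\varepsilon^{-2}\log^2(P/\varepsilon)\log(N/\varepsilon)\big).
$$

*Given the points $q_j$ and a sorted input table of size $n$, BracketMean uses $O(n+m)$ arithmetic operations.*

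*Proof.* Let $\Lambda=\ln(2P/\varepsilon)$ and $h=c\varepsilon^2/\Lambda^2$, where $0<c<1$. Then $\ln((P+1)/h)\le(4+\ln(1/c))\Lambda$. For a small absolute constant $c$, the first error term is at most $\varepsilon/2$. With $J=\lceil(3/h)\ln(2N/\varepsilon)\rceil$, so is the second. The support has at most $2J+2$ points. All the means are computed in one merge of the cumulative probabilities with the $q_j$. □

## 4 Analytical Evaluation

### Alternative Approaches

We first consider OptApprox and its two-sided counterpart. The following example adapts a rare-delay example from the extended version of Cohen, Shimony, and Weiss (2015).

**Example 2.** Take any task tree and put $p=1/(2m+2)$. Let each leaf take each of the values $1,\dots,m$ with probability $(1-p)/m$, and the value $Nm+1$ with probability $p$.

Moving the last value to $m$ gives a one-sided approximation at distance $p$. An optimal approximation, one-sided or two-sided, therefore has distance at most $p$. The CDF jumps by more than $2p$ at each of $1,\dots,m$, so that approximation must use exactly these $m$ points.

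At the deadline $Nm$, the estimate is $1$ and the true probability is $(1-p)^N$. An error of at most $\varepsilon\le1/2$ thus forces $m+1\ge N/(4\varepsilon)$. Together with the known error bound $N/m$, this shows that for $\varepsilon<1/40$ these operators need $\Theta(N/\varepsilon)$ points on every tree.

When $\kappa$ is large, another rule does better than both these operators and our bound for BracketMean.

**Lemma 9.** *Every task tree has an $m$-scheme whose error on every instance is at most $\pi\sqrt N/(m+1)$.*

*Proof.* Let $\theta=\pi/(m+1)$ and $p_j=\frac2{m+1}\sin^2(j\theta)$ for $j=1,\dots,m$. These numbers sum to $1$. The identity $\sin((j-1)\theta)+\sin((j+1)\theta)=2\cos\theta\sin(j\theta)$ gives $\sum_{j<m}\sqrt{p_jp_{j+1}}=\cos\theta$.

Cut $(0,1)$ into consecutive intervals of lengths $p_j$. Let $x_{i,j}$ be the minimum of $Q_i$ on the $j$th interval, and put $x_{i,m+1}=\max Q_i$. If $U_i$ lies in interval $K_i$, set $X_i'=x_{i,K_i}$. Then $x_{i,K_i}\le X_i\le x_{i,K_i+1}$.

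The makespan is nondecreasing in each duration. Hence the error is at most the total variation distance between $(K_i)_i$ and $(K_i+1)_i$. The Hellinger affinity of these two product distributions is $\cos^N\theta$, so that distance is at most $\sqrt{1-\cos^{2N}\theta}\le\sqrt N\,\theta$. □

### Results

**Theorem 10.** *The bounds (1) hold for every task tree and every $0<\varepsilon<1/40$. In particular:*

1. *The maximum of $m^*(\tau,\varepsilon)$ over trees with $N\ge2$ leaves is $\Theta(\sqrt N/\varepsilon)$.*
2. *For fixed $\varepsilon$ and any family of trees, $m^*(\tau,\varepsilon)\le(\log N)^{O(1)}$ if and only if $P\le\exp((\log N)^{O(1)})$.*

*Proof.* Theorem 3 gives the lower bound, and Lemma 9 gives the first upper bound. For the second, apply Theorems 7 and 8 to the incidence matrix of paths and leaves, and use $P\le N^\kappa$.

A sequence of parallel pairs, with one extra leaf if $N$ is odd, has $\kappa=\lfloor N/2\rfloor$. This proves the first consequence. The second follows from (1) and $\kappa\le\log_2P\le\kappa\log_2N$. □

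The upper bound also applies when intermediate results are trimmed.

**Theorem 11.** *Let $\tau$ be a binary task tree of height $H$, and let $0<\varepsilon\le1/2$. Evaluate $\tau$ from the leaves up, applying BracketMean at every node with the parameters of Theorem 8 for accuracy $\varepsilon/(H+1)$. The result is within Kolmogorov distance $\varepsilon$ of the makespan.*

*Proof.* Process the nodes in order of decreasing depth. At a given depth, regard the nodes as leaves that carry their computed distributions. The shortened tree has independent leaves, at most $N$ of them, and at most $P$ paths. By Theorems 7 and 8, trimming the nodes at this depth changes its makespan distribution by at most $\varepsilon/(H+1)$. Sum over the $H+1$ depths. □

For example, the logistics plan illustrated by Cohen, Grinshpoun, and Weiss (2018) has one parallel node over sequences. Such a plan has $P\le N$ and can be bracketed into a binary tree of height $O(\log N)$. For fixed $\varepsilon$, all of its trimmed tables can have polylogarithmic size.

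A one-sided answer can be recovered at the end. If $F'$ is the computed CDF, then $\min\{1,F'(t)+\varepsilon\}$, for $t\ge0$, lies between the true CDF and the true CDF plus $2\varepsilon$. This correction adds at most one support point.

## 5 Discussion and Related Work

The closest work is that of Cohen, Grinshpoun, and Weiss (2018; 2024) and Cohen and Weiss (2019), which optimizes the approximation of a single variable. Cohen, Shimony, and Weiss (2015) showed that linear accumulation of error is tight for their Trim operator, whereas Theorem 3 applies to every scheme. Conservative down-sampling is also studied in real-time analysis (Maxim et al. 2012; Marković, Papadopoulos, and Nolte 2021).

Replacing a bracket by its mean is a classical method of decision analysis (Miller and Rice 1983; Hammond and Bickel 2013). Brackets that shrink toward the tails appear in quantile sketches (Dunning and Ertl 2019). Our contribution concerning this rule is the guarantee of Theorem 7, obtained through the two couplings in (5).

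The coordinatewise discretizations of Gopalan et al. (2010) and Harms and Yoshida (2022) have sizes that grow polynomially with the dimension. Polylogarithmic dependence on the number of inequalities is known in invariance principles under regularity or moment assumptions (Harsha, Klivans, and Meka 2012; Chernozhukov, Chetverikov, and Kato 2017). It is also known for pseudorandom generators on the Boolean cube (O'Donnell, Servedio, and Tan 2019).

Several ingredients of the proofs are borrowed. The use of Kane's method to bound the probability near the boundary of a polytope, as in (10), follows O'Donnell, Servedio, and Tan. The reduction from product spaces to the cube in Lemma 5 follows Blais, O'Donnell, and Wimmer (2010). Its entropy step is a form of Shearer's inequality (Chung et al. 1986). The sine profile in Lemma 9 is the principal eigenvector of a path graph, familiar from optimal phase estimation (Bužek, Derka, and Massar 1999).

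The results have limits. The lower bounds concern deterministic schemes followed by exact evaluation. They do not cover randomized rules or rules that inspect the other tasks, and they are not bounds on running time. The constant in Theorem 7 is large, and we have not tested BracketMean experimentally. Finally, (1) leaves a gap between the exponents $1/2$ and $2$ of $\kappa$, and between $1/\varepsilon$ and $1/\varepsilon^2$. Determining the order of $m^*(\tau,\varepsilon)$ for each individual tree remains open.

## References

Blais, E.; O'Donnell, R.; and Wimmer, K. 2010. Polynomial regression under arbitrary product distributions. *Machine Learning* 80.

Bužek, V.; Derka, R.; and Massar, S. 1999. Optimal quantum clocks. *Physical Review Letters* 82.

Chernozhukov, V.; Chetverikov, D.; and Kato, K. 2017. Central limit theorems and bootstrap in high dimensions. *Annals of Probability* 45(4).

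Chung, F. R. K.; Graham, R. L.; Frankl, P.; and Shearer, J. B. 1986. Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A* 43.

Cohen, L., and Weiss, G. 2019. Efficient optimal approximation of discrete random variables for estimation of probabilities of missing deadlines. In *AAAI*.

Cohen, L.; Grinshpoun, T.; and Weiss, G. 2018. Optimal approximation of random variables for estimating the probability of meeting a plan deadline. In *AAAI*.

Cohen, L.; Grinshpoun, T.; and Weiss, G. 2024. Efficient optimal Kolmogorov approximation of random variables. *Artificial Intelligence* 329.

Cohen, L.; Shimony, S. E.; and Weiss, G. 2015. Estimating the probability of meeting a deadline in hierarchical plans. In *IJCAI*. Extended version: arXiv:1503.01327.

Dunning, T., and Ertl, O. 2019. Computing extremely accurate quantiles using t-digests. arXiv:1902.04023.

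Gopalan, P.; O'Donnell, R.; Wu, Y.; and Zuckerman, D. 2010. Fooling functions of halfspaces under product distributions. In *CCC*. arXiv:1001.1593.

Hammond, R. K., and Bickel, J. E. 2013. Reexamining discrete approximations to continuous distributions. *Decision Analysis* 10(1).

Harms, N., and Yoshida, Y. 2022. Downsampling for testing and learning in product distributions. In *ICALP*. arXiv:2007.07449.

Harsha, P.; Klivans, A.; and Meka, R. 2012. An invariance principle for polytopes. *Journal of the ACM* 59(6).

Kane, D. M. 2014. The average sensitivity of an intersection of half spaces. In *STOC*.

Marković, F.; Papadopoulos, A. V.; and Nolte, T. 2021. On the convolution efficiency for probabilistic analysis of real-time systems. In *ECRTS*.

Maurer, A. 2003. A bound on the deviation probability for sums of non-negative random variables. *Journal of Inequalities in Pure and Applied Mathematics* 4(1).

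Maxim, D.; Houston, M.; Santinelli, L.; Bernat, G.; Davis, R. I.; and Cucu-Grosjean, L. 2012. Re-sampling for statistical timing analysis of real-time systems. In *RTNS*.

Miller, A. C., and Rice, T. R. 1983. Discrete approximations of probability distributions. *Management Science* 29(3).

O'Donnell, R.; Servedio, R. A.; and Tan, L.-Y. 2019. Fooling polytopes. In *STOC*.
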